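# Learning a Hidden Copy of Any Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A copy of a known graph $G$ with $k$ vertices, none of them isolated, is hidden among $n$ points. It has to be identified by deterministic non-adaptive queries, each asking whether a set of points spans an edge. For every $G$, and for $n$ sufficiently large in terms of $k$, we show that the minimum number of queries is $\Phi(G)\log n$ up to a factor polylogarithmic in $k$, where $\Phi$ is an explicit graph parameter. This answers, for fixed graphs, a question of Alon and Asodi, who obtained such estimates for stars and cliques.

## 1 Introduction

Let $G$ be a graph with $k\ge2$ vertices, none of them isolated, and suppose that a copy of $G$ is hidden on the set of *points* $[n]=\{1,\dots,n\}$. A query is a set $F\subseteq[n]$, and its answer tells whether $F$ spans an edge of the copy. A family $\mathcal F$ of queries *solves the $G$-problem* if any two distinct copies give different answers to some member of $\mathcal F$. Denote by $q(G,n)$ the minimum size of such a family. Logarithms are binary, and implied constants are absolute unless a subscript indicates otherwise.

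Problems of this kind arise in genome sequencing, and were studied for Hamiltonian cycles [7] and for matchings [3]. Alon and Asodi [2] proved that, for large $n$ and up to a factor of $\log k$, stars need $k^3\log n$ queries and cliques need $k^2\log n$. They asked for a way to estimate the number of queries for every graph. Their own general lower bound is $\Omega(n^2/\alpha^2)$, where $\alpha$ is the independence number of the hidden graph on all $n$ points, and it is only a constant when $k\le n/2$. Kameli [9] proved the upper bound $O(ksd\log n)$ for graphs with $s$ edges and maximum degree $d$. When only the number $s$ of edges is known, the answer for large $n$ is $s^3\log n$ up to a factor of $\log s$ (see [1]).

Here we define a parameter $\Phi(G)$ and prove that, for every graph $G$ and all $n\ge n_0(k)$, the ratio between $q(G,n)$ and $\Phi(G)\log n$ is polylogarithmic in $k$. The upper bound comes from independent random queries, which are therefore nearly optimal for every fixed graph. Up to polylogarithmic factors, $\Phi(G)$ ranges from $k^{3/2}$ to $k^3$. Stars attain the maximum, and the minimum is attained by $\sqrt k$ disjoint stars of equal size.

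The main work is the lower bound. As in [2], we make the large queries useless by placing vertices at random, and the small ones by placing vertices deliberately. For a general graph, a vertex placed deliberately may itself lie on an edge in which the two copies differ, and so may make other queries useful. We control this by moving vertices only to points that are statistically indistinguishable from a point already in use.

Section 2 contains the definition of $\Phi$, the main theorem, the upper bound and examples. Section 3 develops the probabilistic tools, and Section 4 derives two preliminary lower bounds. The proof is completed in Sections 5 and 6, and Section 7 lists open problems.

## 2 The Main Theorem

We identify a graph $R$ with its set of edges. We write $V(R)$ for the set of vertices covered by $R$, and $R-T$ for the set of edges of $R$ disjoint from $T$. A graph is *$t$-sparse* if it has maximum degree at most $t$ and at most $t^2$ edges.

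**Definition 2.1** *Let $G_1,G_2$ be distinct copies of $G$. A* probe *for them is a triple $(t,T,D)$, where $t\ge1$, $T$ is a set of at most $t$ vertices, and, possibly after exchanging the two copies,*

$$\emptyset\ne D\subseteq(G_1\setminus G_2)-T\qquad\text{and}\qquad R=(G_2-T)\cup D\ \text{ is $t$-sparse.}$$

*Its* size *is $b=|T|+|V(R)|$ and its* cost *is $t^2b/|D|$. Let $\phi(G_1,G_2)$ be the minimum cost of a probe, and let $\Phi(G)$ be the maximum of $\phi(G_1,G_2)$ over all pairs of distinct copies.*

Roughly, $|D|/t^2$ is the probability that a random query separates the copies, and $b$ is the number of vertices on which this event depends. In a probe of minimum cost we have $t\le b\le2k$. Taking $T=\emptyset$ and $t=2k$ gives

$$\phi(G_1,G_2)\le 8k^3/|G_1\setminus G_2|.\tag{1}$$

**Theorem 2.2** *For every graph $G$ with $k$ vertices, none of them isolated, and all $n\ge n_0(k)$,*

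$$\Omega\left(\frac{\Phi(G)\log n}{\log^{38}k}\right)\le q(G,n)\le O\big(\Phi(G)\log k\log n\big).$$

*The upper bound holds for all $n\ge k$.*

We have not tried to optimize the exponent 38. Table 1 lists some values of $\Phi$.

Table 1: The order of magnitude of $\Phi(G)$.

| $G$ | $\Phi(G)$ |
|---|---|
| the clique $K_k$ | $k^2$ |
| $K_{a,d}$ with $a\le d$ | $d^3/a$ |
| $a$ disjoint stars with $d$ leaves each | $d^3+\min(a^3,k^2)$ |
| any graph | between $(k/\log k)^{3/2}$ and $k^3$ |

A *$p$-random* set contains each point independently with probability $p$.

**Lemma 2.3** *Let $(t,T,D)$ be a probe and let $\frac1{16t}\le p\le\frac1{8t}$. With probability at least $|D|/(512t^2)$, a $p$-random set misses $T$, spans an edge of $D$, and spans no edge of $G_2$.*

**Proof:** Given that the set contains a fixed $e\in D$, it meets $T$ or spans another edge of $R$ with probability at most $tp+2tp+t^2p^2<\frac12$. Hence, with probability at least $p^2/2$, it misses $T$ and $e$ is its only edge of $R$. These events are disjoint for distinct $e$. □

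**Proposition 2.4** *For all $n\ge k$, $q(G,n)=O(\Phi(G)\log k\log n)$.*

**Proof:** For each power $p$ of $\frac12$ between $\frac1{32k}$ and $\frac18$, take $c\,\Phi(G)\log n$ independent $p$-random queries, where $c$ is a large constant. For each pair of copies fix a probe of minimum cost, and put $B=T\cup V(R)$. A query $F$ separates the pair if it misses $T$ and $F\cap B$ spans an edge of $G_1$ but none of $G_2$. Since $|D|/t^2\ge b/\Phi(G)$, the probability that no query does so is at most $n^{-8b}$.

This event is determined by $B$, $T$ and the graphs induced by the two copies on $B$. There are at most $n^b2^b(k+1)^{2b}\le n^{6b}$ such events for each $b$, so with positive probability none occurs. □

**Proposition 2.5** *The estimates in Table 1 hold.*

**Proof:** Distinct copies of $K_k$ differ in at least $k-1$ edges. Distinct copies of $K_{a,d}$ differ in at least $a$ edges, since either their vertex sets differ, or their symmetric difference is a nonempty cut of $K_k$. Thus (1) gives all the upper bounds except the one for disjoint stars. There, let $D$ be one edge. Taking for $T$ the centers of $G_2$ outside that edge gives cost $O((a+d)^3)$. If $d\le a$, taking $T=\emptyset$ gives cost $O(k^2)$.

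For the lower bounds, obtain $G_2$ from $G_1$ by moving one vertex $v$ to a new point, and consider a probe of minimum cost. By symmetry, assume that $D$ consists of edges of $G_1$ at $v$. The cost is at least $t^3/|D|$, and the other end of an edge of $D$ has degree at most $2t$. This settles cliques, and $K_{a,d}$ with $v$ in the larger side. For disjoint stars let $v$ be a leaf, so that $t\ge d/2$. Either $t\ge a/2$, or $T$ misses half of the stars, in which case $t^2$ and $b$ are both $\Omega(k)$.

Finally, call $v$ *pivotal* for a set $F$ if $F$ spans an edge of $G$ and $F\setminus\{v\}$ does not. A set has at most two pivotal vertices. Hence in any graph some $v$ is pivotal for a $p$-random set with probability $O(\log k/k)$, for all the values of $p$ used above. For this $v$, Lemma 2.3 gives $t^2/|D|=\Omega(k/\log k)$, and the cost is at least $(t^2/|D|)^{3/2}$. □

## 3 Random Placements

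Since $q(G,n)\ge\log\binom nk$, it suffices to prove the lower bound when $k$ exceeds an absolute constant. We assume this from now on, and we assume that $n$ is large in terms of $k$. Put

$$\ell=\lceil\log^2k\rceil,\qquad r=\lfloor(\log n)/\ell\rfloor,\qquad\eta=k^{-10}.$$

Let $\mathcal F$ consist of $m=Mr$ queries, possibly with repetitions, where $1\le M\le k^4$.

A *batch* is a set of at most $r$ queries, and it *contains* a point if all its queries do. There are at most $(3M)^r\le n^{0.01}$ batches. An event holds *almost surely* if it fails with probability $O_k(n^{-\eta^3})$.

For a nonempty $U\subseteq[n]$ put $p_U(F)=|F\cap U|/|U|$. Call $U$ *steady* if, for every $a:\mathcal F\to[0,1]$, all but a fraction $n^{-\eta^3}$ of the points $x\in U$ satisfy

$$\Big|\sum_{F\ni x}a(F)-\sum_Fa(F)p_U(F)\Big|\le\eta m.$$

The next lemma is a variant of the pinning, or correlation rounding, argument of [10, 11].

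**Lemma 3.1** *Every nonempty $W\subseteq[n]$ has a steady subset of size at least $|W|n^{-0.01}$.*

**Proof:** Write $\|f\|^2=\frac1m\sum_Ff(F)^2$ and $\delta=100/\log n$. Choose a nonempty $U\subseteq W$ maximizing $\|p_U\|^2+\delta\log|U|$. Comparison with $W$ gives the bound on $|U|$.

Let $U'\subset U$ have size $\gamma|U|$, where $0<\gamma<1$. Maximality, applied to $U'$ and to $U\setminus U'$, gives

$$\gamma\|p_{U'}-p_U\|^2\le\gamma\|p_{U'}\|^2+(1-\gamma)\|p_{U\setminus U'}\|^2-\|p_U\|^2\le\delta\gamma\log(3/\gamma).$$

If $U'$ is the set of points deviating by more than $\eta m$ in a given direction, then $\|p_{U'}-p_U\|\ge\eta$ by Cauchy–Schwarz. Hence $\gamma\le3n^{-\eta^2/100}\le\frac12n^{-\eta^3}$. □

**Lemma 3.2** *Let $x_1,\dots,x_s$, where $s\le2k$, be chosen independently and uniformly from steady sets $U_1,\dots,U_s$. Fix $O_k(1)$ subfamilies $\mathcal B$ of $\mathcal F$. Almost surely the following hold.*

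*(a) For each $\mathcal B$ and each subset of the chosen points, the number of members of $\mathcal B$ containing the subset is within $2k\eta m$ of its expectation. So is the number of members missing it.*

*(b) If $|U_i|\ge\sqrt n$, then $x_i$ differs from the other chosen points and lies in a set $W_i\subseteq U_i$ with two properties:*

- *Replacing $x_i$ by a point of $W_i$ changes neither the number of members of any $\mathcal B$ containing $x_i$, nor the number containing both $x_i$ and $x_j$, for any $j\ne i$.*
- *Every batch containing a point of $W_i$ contains at least $|U_i|n^{-0.1}$ points of $W_i$.*

**Proof:** For (a), reveal the points one at a time. By steadiness, each step almost surely changes the conditional expectation by at most $\eta m$.

For (b), fix all $x_j$ with $j\ne i$. The numbers in question partition $U_i$ into at most $(m+1)^{O_k(1)}\le n^{0.01}$ classes. As long as a batch contains a positive number, smaller than $|U_i|n^{-0.1}$, of the remaining points of a class, delete these points. Each pair of a batch and a class is used at most once, so at most $|U_i|n^{-0.08}$ points are deleted. Almost surely $x_i$ is not deleted and is not one of the $x_j$. Let $W_i$ be what remains of its class. □

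The deletion step follows the counting of private subsets in bounds for cover-free families [5, 6, 12].

Fix a steady set $U$ with $|U|\ge n^{0.99}$. For integers $1\le t\le k^2$ define

$$\mathcal F_t=\{F\in\mathcal F: p_U(F)\le\ell/t\}.$$

In a *standard placement*, at most $2k$ vertices are placed independently and uniformly in $U$. We identify a placed vertex with its point. Apply Lemma 3.2 to the families $\mathcal F_t$ and their complements. Almost surely each vertex $v$ has a set $W_v$ as in (b), and for every $t$:

**(P1)** Each vertex lies in at most $2\ell m/t$ members of $\mathcal F_t$, and each pair of vertices in at most $2\ell^2m/t^2$.

**(P2)** Each set of at least $t/100$ vertices is missed by at most $3k\eta m$ queries outside $\mathcal F_t$.

Errors of order $k^2\eta m$ are much smaller than both $r/k$ and $m/t^2$, and we absorb them without comment. Vertices are always moved to unoccupied points, which is possible by (b).

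## 4 Large Degrees and Vertex Covers

Two vertices are *twins* if every other vertex is adjacent to both or to neither. Let $\tau(G)$ be the minimum size of a vertex cover of $G$. In this section $\mathcal F$ is as in Section 3 and solves the $G$-problem.

**Proposition 4.1** *Any two vertices of $G$ of degree at least $\ell\sqrt M$ are twins.*

**Proof:** Let $u,v$ be such vertices and let $t=\lceil\ell\sqrt M\rceil$. Choose four disjoint sets of size $\lceil t/5\rceil$ avoiding $u$ and $v$: sets $A_u,B_u$ of neighbours of $u$, and sets $A_v,B_v$ of neighbours of $v$.

Take a standard placement. Consider the queries that contain $u$ or $v$, and that lie in $\mathcal F_t$ or miss one of $A_u,A_v$. By (P1) and (P2) they split into at most $4\ell M/t+4\le t/5$ batches, each containing $u$ or $v$. Move a vertex of $B_u$ and a vertex of $B_v$ into each batch.

Now every query containing $u$ or $v$ contains a neighbour of each. Exchanging $u$ and $v$ changes no answer, so it does not change the copy. □

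**Proposition 4.2** $k\,\tau(G)\le\ell^2M$.

**Proof:** Suppose not. Since $2^m\ge\binom nk$, we have $M\ge k$, and so $\tau(G)>\ell^2$. Fix a matching $\mathcal M$ in $G$ of size $\mu=\lfloor\tau(G)/100\rfloor$. Call a vertex *popular* if its degree is at least $k/10$.

Choose $v\notin V(\mathcal M)$ uniformly, and choose a uniformly random subset $\mathcal M_0\subseteq\mathcal M$. Let $\mathcal M'$ consist of the edges of $\mathcal M_0$ that contain no unpopular neighbour of $v$. Its expected size is at least $3\mu/8$, so $|\mathcal M'|\ge\mu/8$ with probability at least $\frac14$.

Take a standard placement of $G$ and of an extra vertex $v'$. Call a query *critical* if it contains $v$ or $v'$, contains an unpopular neighbour of $v$, and spans no edge of $G-(\{v\}\cup V(\mathcal M'))$.

Fix $v$, the placement, and a query $F$ containing $v$ and an unpopular neighbour $w$ of $v$. Whether $F$ is critical is independent of the event $w\notin V(\mathcal M_0)$, which has probability at least $\frac12$. When both occur, $v$ is pivotal for $F\setminus V(\mathcal M_0)$. A set has at most two pivotal vertices, so averaging over $v$ shows that the expected number of critical queries containing $v$ is at most $5m/k$. By symmetry the same holds for $v'$. We may therefore fix an outcome in which the conclusions of Section 3 hold, $|\mathcal M'|\ge\mu/8$, and at most $80m/k$ queries are critical.

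Collect the queries containing $v$ or $v'$ that are critical, or lie in $\mathcal F_k$, or contain no neighbour outside $V(\mathcal M)\cup\{v\}$ of some popular vertex. By (P1) and (P2) they split into at most $(80+4\ell)M/k+4\le\mu/8$ batches, each containing $v$ or $v'$. Move an edge of $\mathcal M'$ into each batch.

Some query separates the resulting copy from the one that uses $v'$ instead of $v$. It contains $v$ or $v'$, contains a neighbour $w$ of $v$, and spans no edge of $G-\{v\}$. In particular it was not collected. If $w$ is popular, the query contains another neighbour of $w$, a contradiction. Otherwise $w$ was not moved and the query was critical, again a contradiction. □

## 5 The Lower Bound

Take a family of $q=q(G,n)$ queries solving the $G$-problem. Put $M=\ell^8\lceil q/r\rceil$, and add repeated queries to obtain a family $\mathcal F$ of size $m=Mr$. It suffices to prove $\Phi(G)<\ell^{10}M$. Suppose, then, that two distinct copies satisfy

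$$\phi(G_1,G_2)\ge\ell^{10}M.\tag{2}$$

By (1), $M\le k^4$. Regard $G_1$ and $G_2$ as abstract graphs on a common vertex set, and put

$$\Gamma=G_1\cup G_2,\qquad H=G_1\cap G_2,\qquad\Delta=\Gamma\setminus H.$$

Given an injective placement of $V(\Gamma)$, call a query *dead* if it spans an edge of $G_1$ and an edge of $G_2$. We will construct a placement in which every query containing an edge of $\Delta$ is dead. No query then separates the two copies, which is a contradiction.

### 5.1 The structure of the pair

Degrees refer to $\Gamma$ unless stated otherwise. Let $C$ be a minimum vertex cover of $\Gamma$, and put $\tau=|C|$, $I=V(\Gamma)\setminus C$ and $t_0=\ell^2\tau$. For a set $A$ of vertices, let $N_\Gamma(A)$, $N_i(A)$ and $N(A)$ be its sets of neighbours **in $I$** in the graphs $\Gamma$, $G_i$ and $H$, respectively.

Apply Section 4 with $M/\ell^8$ in place of $M$. It shows that vertices of $G$ of degree at least $\sqrt M$ are twins, and that

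$$k\tau\le2M/\ell^6,\qquad\text{and hence}\qquad t_0\le\sqrt M.\tag{3}$$

Let $h$ be the least positive integer such that no subgraph of $\Gamma$ of maximum degree at most $h$ has $h^2$ edges. In a maximal subgraph of maximum degree at most $h$, let $T_0$ be the set of vertices of degree $h$. Then $|T_0|<2h$ and $\Gamma-T_0$ is $h$-sparse. Also $2\le h\le\tau+1$ and $\tau\le2h^2$.

**Lemma 5.1** *Let $t\ge h$, and let $D\subseteq\Delta$ be such that all vertices of $V(D)$ have degree at most $t$. If $V(D)\cap C\subseteq A\subseteq C$ and $|C\setminus A|\le3t$, then*

$$\ell^{10}M|D|=O\big(t^2(\tau+|N_\Gamma(A)|)\big).$$

*In particular, when $t\ge2\tau$ one may take $A=V(D)\cap C$.*

**Proof:** The set $T=(C\setminus A)\cup(T_0\setminus V(D))$ has size at most $5t$ and avoids $V(D)$. The graph $\Gamma-T$ has maximum degree at most $3t$ and at most $h^2+2ht$ edges. Moreover, $T\cup V(\Gamma-T)\subseteq C\cup T_0\cup N_\Gamma(A)$. If $D\neq\emptyset$, let $D'$ be the larger of $D\cap G_1$ and $D\cap G_2$, and apply (2) to the probe $(5t,T,D')$. □

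Taking $A=C$ and using (3), we get for such $D$ that

$$|D|\le t/\ell^{13}\qquad\text{whenever }h\le t\le t_0.\tag{4}$$

Call a vertex *heavy* if its degree exceeds $t_0$. Heavy vertices lie in $C$ and have at least $h$ neighbours in $I$, so there are fewer than $h$ of them. An edge of $\Delta$ is *light* if neither end is heavy. Let $X$ be the set of ends of light edges. By (4), there are at most $\tau/\ell^{11}$ light edges. In particular, if there is one, then $\tau\ge\ell^{11}$ and $h\ge\ell^4$.

A *giant* is a vertex of degree more than $4\sqrt M$. A giant $y$ has degree at least $\sqrt M$ in both copies. Indeed, if its degree in $G_2$ were smaller, then $t=3\sqrt M$, $T=C\setminus\{y\}$ and $\lceil\sqrt M\rceil$ edges of $G_1\setminus G_2$ from $y$ to $I$ would form a probe of cost $O(M)$.

Thus the giants, if there are any, are twins in each copy. They have a common degree $t^*>2\sqrt M$ in both copies, and common sets $N_i=N_i(y)$ of size at least $0.99t^*$. Let $Z=N_1\triangle N_2$. Call the giants *wild* if $|Z|>t^*/100$, and *tame* otherwise. If there are $g>0$ wild giants, Lemma 5.1 applied to their edges to $Z$, with $t=2t^*$, gives

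$$\ell^{10}Mg=O\big((t^*)^2\big).\tag{5}$$

**Lemma 5.2** *If $A\subseteq C$ contains no wild giant, then $|N_\Gamma(A)|\le3(\tau+|N(A)|)$.*

**Proof:** Let $D$ consist of the edges of $\Delta$ between $I$ and the non-giants of $A$. Lemma 5.1 with $t=4\sqrt M$ gives $\ell^{10}|D|=O(\tau+|N(A)|+|D|)$, so $|D|\le\tau+|N(A)|$. If $A$ contains tame giants, they contribute at most $|Z|\le|N_1\cap N_2|\le|N(A)|$ further neighbours. □

It follows that every heavy $y$ has $|N_i(y)|\ge\deg(y)/4$ for $i=1,2$. Unless $y$ is a wild giant, also $|N(y)|\ge\deg(y)/4$.

We distinguish two cases.

- **Case A:** there is no light edge, or at most $\tau/2$ vertices are heavy.
- **Case B:** there is a light edge, and more than $\tau/2$ vertices are heavy.

**Lemma 5.3** *There is a partition $Q_0,\dots,Q_4$ of $V(\Gamma)$, with $X\subseteq Q_0$, such that:*

*(a) Each part contains at least a tenth of every set $N(A)$ of size at least $\ell\tau$, and of $N_1(y)$ and $N_2(y)$ for every heavy $y$.*

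*If there is a light edge, then also:*

*(b) If at least $h/4$ vertices are heavy, each part contains at least a tenth of them. Otherwise $H[Q_0]$ has a subgraph $J$ with maximum degree at most $h$ and at least $h^2/100$ edges.*

*(c) Every non-heavy vertex of degree $t\ge8h$ has at least $t/20$ $H$-neighbours in $Q_0$.*

*(d) In Case A, $H[Q_1]$ has a matching of size at least $\tau/300$ on non-heavy vertices.*

**Proof:** Put each vertex outside $X$ in a uniformly random part. Each property holds with probability tending to $1$ as $k$ grows.

For (a), use Chernoff's inequality and a union bound over the $2^\tau$ subsets of $C$. The first part of (b) is similar. For its second part, the minimality of $h$ gives a subgraph of $\Gamma$ with $(h-1)^2$ edges and maximum degree less than $h$. Deleting the heavy vertices and the light edges leaves at least $h^2/2$ edges, all in $H$. The number of these inside $Q_0$ has mean at least $h^2/50$ and variance $O(h^3)$.

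In (c), every vertex of degree more than $t$ lies in $T_0$. By (4), the given vertex is on at most $2h+t/\ell^{13}\le t/2$ edges of $\Delta$, and Chernoff's inequality applies. In (d), deleting $X$ and the heavy vertices leaves a subgraph of $H$ with vertex cover number at least $\tau/3$. It has a matching of size at least $\tau/6$, whose edges lie in $Q_1$ independently with probability $1/25$. □

### 5.2 Large queries

For a vertex $v$, let $t_v$ be the least power of two that is at least $\max(8h,\deg v)$. For $e=uv\in\Delta$, put $t_e=\max(t_u,t_v)$.

The vertices of $Q_0$ will be placed independently and uniformly in $U$, and never moved. Call a query $F$ *exceptional* if one of the following holds:

- for some heavy $y$, $F\notin\mathcal F_{t_y}$ and $F$ misses $N_1(y)\cap Q_0$ or $N_2(y)\cap Q_0$;
- $F$ contains a light edge $e$, $F\notin\mathcal F_{t_e}$, and $F$ spans no edge of $H[Q_0]$.

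A non-exceptional query outside $\mathcal F_{t_e}$ that contains $e\in\Delta$ is dead. So is a non-exceptional query outside $\mathcal F_{t_y}$ that contains a heavy vertex $y$.

**Lemma 5.4** *There is a fixed $\mathcal E\subseteq\mathcal F$, with $|\mathcal E|\le k^{-100}m$, that equals the family of exceptional queries with probability at least $n^{-k^{-90}}$.*

**Proof:** We show that each query is exceptional with probability $\exp(-\Omega(\ell))$. For heavy vertices this follows from Lemma 5.3(a). For light edges with an end of degree at least $8h$ it follows from (c). For the other light edges, $F\notin\mathcal F_{t_e}$ implies $p_U(F)\ge p$, where $p=\ell/(16h)$.

If at least $h/4$ vertices are heavy, then with probability $1-\exp(-\Omega(\ell))$ such a query contains a heavy vertex of $Q_0$ and meets all the sets $N_i(y)\cap Q_0$. It is then dead on $Q_0$ alone. Its two witnessing edges need not lie in $H$, so we adopt the convention that a query which is dead on $Q_0$ alone is not counted in the second item above. The two conclusions preceding the lemma are unaffected.

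Otherwise we use Janson's inequality [8]. A $p$-random set spans no edge of $J$ with probability at most $\exp(-\mu^2/(2\mu+2\delta))$, where $\mu=|J|p^2$ and $\delta$ is $p^3$ times the number of ordered pairs of distinct intersecting edges. Here $\mu=\Omega(\ell^2)$ and $\delta\le2hp\mu\le\ell\mu$, as required.

By Markov's inequality, with probability at least $\frac12$ at most $k^{-100}m$ queries are exceptional. There are at most $2^{k^{-99}m}\le n^{k^{-95}}$ families of this size, and we take the most likely one. □

This probability is much larger than $n^{-\eta^3}$. We may therefore use $\mathcal E$ in the construction in advance, and then require both that it is the exceptional family and that all almost sure events occur.

### 5.3 Owners and reserves

Let $\Delta'$ be obtained from $\Delta$ by deleting the edges at wild giants and, in Case A, the light edges. Give each $e\in\Delta'$ the *demand* $d(e)=\ell^5M/t_e^2$, and write $d(D)=\sum_{e\in D}d(e)$. If no end of $e$ is a giant, then $d(e)\ge\ell^5/64$.

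**Lemma 5.5** *There is a set $D_0\subseteq\Delta'$ of light edges with $d(D_0)\le\tau/\ell^2$, such that every other edge of $\Delta'$ can be assigned to one of its ends in $C\setminus V(D_0)$, its* owner*, with the following properties. Let $d_y$ be the total demand owned by $y$.*

*(a) The non-giant owners satisfy $d_y\ge20$, and have disjoint sets $P_y\subseteq N(y)\cap Q_2$ with $|P_y|\ge d_y/3$.*

*(b) The total demand owned by giants is at most $3t^*$.*

**Proof:** Every $e\in\Delta'$ has $t_e\ge2\tau$; in Case B this holds because $h>\tau/2$. Apply Lemmas 5.1 and 5.2 to each of the $O(\log k)$ values of $t_e$. For every $D\subseteq\Delta'$ this gives

$$d(D)\le\ell^{-4}\big(\tau+|N(V(D))|\big).$$

Let $D_0\subseteq\Delta'$ maximize $d(D)-|N(V(D))\cap Q_2|$. The maximum is nonnegative, so Lemma 5.3(a) forces $|N(V(D_0))|<\ell\tau$. Thus $V(D_0)$ has no heavy vertex and $d(D_0)\le\tau/\ell^2$.

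By maximality, every $D\subseteq\Delta'\setminus D_0$ satisfies

$$d(D)\le\big|\big(N(V(D))\setminus N(V(D_0))\big)\cap Q_2\big|.$$

By the max-flow min-cut theorem, each edge outside $D_0$ can send its demand through its ends to their $H$-neighbours in $(I\cap Q_2)\setminus N(V(D_0))$, with no vertex receiving more than $1$. Assign each edge to an end carrying at least half of its demand. This end lies in $C\setminus V(D_0)$.

Now $\sum_{y\in A}d_y\le2|N(A)\cap Q_2|$ for every $A$, so Hall's theorem gives disjoint sets $P_y$ of size $\lfloor d_y/2\rfloor$. Finally, if a non-giant has $d_y<20$, all its owned edges lead to giants, and we reassign them to those giants. The giants then own at most $2t^*+20\tau\le3t^*$. □

Put $P^*=Q_3\cap N_1\cap N_2$ if the giants are tame, $P^*=Q_3\cap(N_1\cup N_2)$ if they are wild, and $P^*=\emptyset$ if there are none. The vertices of $P^*$ and of the sets $P_y$ in (a) are the *reserves*. A vertex of $P_y$ is a reserve *of $y$*, and a vertex of $P^*$ is a reserve of every giant.

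If $y$ owns the edge $yz$, then $z$ is not a reserve of $y$, because the reserves of an owner are its neighbours in $H$.

### 5.4 Completing the placement

Call a query *open* if it is not dead when the reserves are disregarded. The following proposition is proved in Section 6.

**Proposition 5.6** *There are an injective placement of $V(\Gamma)$, sets $W_y$ for $y\in C\setminus V(D_0)$, and numbers $\lambda(e)$ for the owned edges, such that:*

*(i) Every batch containing $y$ contains more than $2k$ points of $W_y$.*

*(ii) No open query contains an unowned light edge.*

*(iii) Every wild giant lies in at most $3\ell m/t^*$ open queries.*

*(iv) An edge $e=yz$ owned by $y$ lies in at most $\lambda(e)r$ open queries. If $z$ is a reserve of $y'$, this remains true after $z$ is moved to any point of $W_{y'}$.*

*(v) The sum of $\lambda(e)$ over the edges owned by $y$ is at most $d_y/\ell$.*

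**Proof of the lower bound in Theorem 2.2:** Start from this placement. Only reserves will move, each at most once. To *serve* a set of queries containing $y$, split it into as few batches as possible, and for each batch move an unused reserve of $y$ to a point of $W_y$ in that batch. For a wild giant move two reserves, one from $N_1$ and one from $N_2$. Served queries are dead from then on. To serve an owned edge is to serve, at its owner, the open queries containing it.

First serve all the open queries containing wild giants. By (iii) and (5) this takes at most $g(3\ell M/t^*+1)\le t^*/100$ batches, and Lemma 5.3(a) supplies enough reserves.

Next let $y$ be a non-giant owner. Serve its edges to $C$ together, once. For each of its edges $e=yz$ with $z\in I$, set aside $2\lceil\lambda(e)\rceil$ vertices of $P_y$. Use them to serve $e$ once, and once more if $z$ moves later. There are at most $64d_y/\ell^5$ such edges. By (iv) and (v), the number of reserves needed is at most

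$$2d_y/\ell+128d_y/\ell^5+1\le d_y/3\le|P_y|.$$

Continue until no edge owned by a non-giant is waiting to be served.

It remains to serve the edges owned by tame giants, whose other ends lie in $C\cup Z$. Write $z\to z'$ if $z'$ was set aside for an edge whose end in $I$ is $z$. In this digraph all in-degrees are at most $1$, and the vertices of $P^*$ have in-degree $0$. Hence at least $|P^*|-|Z|\ge t^*/20$ vertices of $P^*$ have no directed path to $Z$.

Use only these vertices, and serve all the edges of each giant together. This takes at most $3t^*/\ell+\tau\le t^*/20$ batches. Then carry out the second services that these moves require. No vertex of $Z$ moves, so the giants need no further service.

Every edge of $\Delta$ is owned, or is an unowned light edge, or is incident with a wild giant. Thus every query containing an edge of $\Delta$ is now dead. □

## 6 The Initial Placement

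We prove Proposition 5.6 separately in the two cases.

### 6.1 Case A

Here $D_0=\emptyset$. Take a standard placement of $V(\Gamma)$ that satisfies the conclusions of Section 3 and has exceptional family $\mathcal E$. We first arrange (ii), assuming that light edges exist.

Let $\mathcal R$ be the family of queries $F$ that contain a light edge $e$ with $F\in\mathcal F_{t_e}$. Split the matching of Lemma 5.3(d) into $\mathcal M_1,\dots,\mathcal M_\ell$, each of size at least $\tau/\ell^2$. Let $C_i$ be the set of non-heavy vertices of $C\setminus V(\mathcal M_i)$. For $\mathcal R'\subseteq\mathcal R$, let $A_i(\mathcal R')$ be the set of vertices of $C_i$ lying in some member of $\mathcal R'$. Put $\rho=\lceil r/\ell^4\rceil$.

**Lemma 6.1** *For some $i$, every $\mathcal R'\subseteq\mathcal R$ satisfies $|\mathcal R'|\le\rho\big(\tau+|N(A_i(\mathcal R'))\cap Q_4|\big)$.*

**Proof:** Let $s_0$ be the least power of two that is at least $t_0$. The *level* of $F$ is the largest power of two $s\le s_0$ with $F\in\mathcal F_s$. There are fewer than $\ell$ levels.

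If the lemma fails, then for each $i$ there is a family $\mathcal R_i\subseteq\mathcal R$ within one level such that, with $A_i=A_i(\mathcal R_i)$,

$$\ell|\mathcal R_i|>\rho\big(\tau+|N(A_i)\cap Q_4|\big).$$

By Lemma 5.3(a), $\tau+|N(A_i)|\le2\ell^6|\mathcal R_i|/r$. Two of these families, say $\mathcal R_1$ and $\mathcal R_2$, have the same level $s\ge8h$. Assume $|\mathcal R_1|\ge|\mathcal R_2|$.

We claim that $|C_i\setminus A_i|\le s$ for $i=1,2$. This is clear if $s=s_0$. Otherwise the more than $r/\ell^5$ members of $\mathcal R_i$ lie outside $\mathcal F_{2s}$ and miss $C_i\setminus A_i$, so it follows from (P2). Every non-heavy vertex of $C$ lies in $C_1\cup C_2$, so $A=A_1\cup A_2$ satisfies $|C\setminus A|\le2s+h\le3s$.

Let $D$ be the set of light edges with $t_e\le s$ that lie in a member of $\mathcal R_1$. It is nonempty, and $V(D)\cap C\subseteq A$. By (P1), $|\mathcal R_1|\le2\ell^2m|D|/s^2$, and therefore

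$$s^2(\tau+|N(A)|)\le8\ell^8M|D|.$$

This contradicts Lemmas 5.1 and 5.2. □

Fix such an $i$. By the deficiency form of Hall's theorem, all but $\rho\tau$ members of $\mathcal R$ can be assigned to vertices of $I\cap Q_4$, at most $\rho$ to each, so that every assigned query $F$ contains an $H$-neighbour $w(F)\in C_i$ of its vertex.

Let $a_w$ be the number of queries with $w(F)=w$. Then $\sum_{w\in A}a_w\le\rho|N(A)\cap Q_4|$ for all $A$. So the vertices $w$ have disjoint sets of $\lfloor a_w/\rho\rfloor$ neighbours in $N(w)\cap Q_4$. If $a_w\ge\rho$, this number is at least $\lceil a_w/r\rceil$. We then split the $a_w$ queries into batches and move one such neighbour into each, using points of $W_w$.

At most $2\rho\tau$ members of $\mathcal R$ remain. Add to them the members of $\mathcal E$ that contain a light edge. These queries split into at most $3\tau/\ell^4+1+\tau/\ell^{11}\le\tau/\ell^2$ batches, each containing a light edge. Move an edge of $\mathcal M_i$ into each batch, using points of $W_x$ for an end $x$ of that light edge. If $y\in C$ is moved in this way, redefine $W_y=W_x$.

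Now (i) and (ii) hold. Heavy vertices have not moved, so (P1) gives (iii). Every owned edge $e$ has a heavy end $u$. In each situation considered in (iv), its other end is at its original point, or lies in the original set $W_v$ of some vertex $v\ne u$. By (P1) and Lemma 3.2(b), at most $2\ell^2m/t_e^2+|\mathcal E|$ open queries contain $e$. So (iv) and (v) hold with $\lambda(e)=3d(e)/\ell^3$. □

### 6.2 Case B

Now there may be no large matching on non-heavy vertices, and heavy vertices have to be moved into the batches. They may then share many queries with their neighbours in $\Delta$. We compensate by placing vertices of $Q_4$ in the same batches, in suitable proportions.

**The batches.** Take a standard placement of $X_0=V(D_0)$. For $e\in D_0$, the queries of $\mathcal F_{t_e}\cup\mathcal E$ containing $e$ split into at most $3\ell^2M/t_e^2+1\le d(e)$ batches. For each such batch $\beta$, choose an end $x$ of $e$ and a steady set $U_\beta\subseteq W_x$ of at least $n^{0.88}$ points contained in $\beta$. Add the empty batch, with $U_\beta=U$. The number $j$ of batches satisfies $1\le j\le2\tau/\ell^2$.

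Each vertex $v$ will get a *type* $K_v$, the steady set from which its point is drawn. The types are $U$, the sets $U_\beta$, and the singletons $K_x=\{x\}$ for $x\in X_0$. By (P1) and Lemma 3.2(b), every type satisfies

$$\sum_{F\in\mathcal F_t}p_K(F)\le2\ell m/t.\tag{6}$$

**The weights.** By Lemma 5.3(b), $Q_1$ contains a set $Y_0$ of at least $\tau/40$ heavy vertices that are all giants or all non-giants. For an edge $e=uz$ owned by $u\in Y_0$, put $\omega(e)=d(e)/d_u$. Its *source* $\sigma(e)$ is $y'$ if $z\in P_{y'}$, and is $z$ otherwise. Thus $\sigma(e)\ne u$.

Let $\omega(v)$ be the total weight of the edges with source $v$, so that $\sum_v\omega(v)\le\tau$. Define

$$Y=\{u\in Y_0:\omega(u)\le80\},\qquad S=\{z\in I\cap Q_4:\omega(z)\le1\}.$$

Then $|Y|\ge\tau/80$, and $|N_i(y)\cap S|\ge t_y/100$ for every heavy $y$ and $i=1,2$.

**The proportions.** Let $\pi$ be a probability vector on the batches with all $\pi_\beta\ge1/(2j)$. Put $\bar p=\sum_\beta\pi_\beta p_{U_\beta}$ and $\mathcal F'_t=\{F\in\mathcal F_t:\bar p(F)\le\ell/t\}$. For two types define

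$$\kappa(K,K')=\sum_t\frac{t^2}{2\ell^2m}\sum_{F\in\mathcal F'_t}p_K(F)p_{K'}(F),$$

where $t$ runs over the powers of two up to $k^2$. By (6), every type $K$ satisfies

$$\kappa(U,K)\le\ell,\qquad\sum_\beta\pi_\beta\kappa(U_\beta,K)\le\ell,\qquad\sum_\beta\kappa(U_\beta,K)\le2j\ell\le\tau.\tag{7}$$

We claim that $\pi$ can be chosen so that, for every $\beta$,

$$\sum_{x\in X_0}\omega(x)\kappa(U_\beta,K_x)\le2\ell\tau.\tag{8}$$

Define

$$a(F)=\sum_{t:F\in\mathcal F_t}\frac t{2\ell m}\sum_{x\in X_0\cap F}\omega(x).$$

By (6), $\sum_Fa(F)\le\ell\tau$. Consider only the queries that have $a(F)>0$ and meet some $U_\beta$. Let $p^0$ maximize $\sum_Fa(F)\log p^0(F)$ over the convex hull of the functions $p_{U_\beta}$. Differentiating in the direction of $p_{U_\beta}$ gives

$$\sum_Fa(F)\,p_{U_\beta}(F)/p^0(F)\le\sum_Fa(F)\le\ell\tau.$$

Let $\pi$ be the average of the coefficient vector of $p^0$ and the uniform vector. For $F\in\mathcal F'_t$ we have $t/\ell\le1/\bar p(F)\le2/p^0(F)$, and (8) follows.

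**The types of $S$.** Give each vertex of $S$, independently, the type $U_\beta$ with probability $\pi_\beta$. By Chernoff's inequality we may fix an outcome with the following two properties for all $\beta$. First, for every heavy $y$ and $i=1,2$, at least $\pi_\beta t_y/200$ vertices of $N_i(y)\cap S$ get the type $U_\beta$. Second,

$$\sum_{z\in S}\omega(z)\kappa(U_\beta,K_z)\le2\ell\tau.\tag{9}$$

For the first property we use $\pi_\beta t_y\ge\ell^4/4$. In (9), by (7), the terms are at most $\tau$ and the mean is at most $\ell\tau$.

**The heavy vertices.** We choose distinct vertices $u_\beta\in Y$, one for each batch, and give $u_\beta$ the type $U_\beta$. Call these vertices and those of $X_0\cup S$ *special*. All other vertices get the type $U$. If the owner $u$ and the source of $e$ are both special, put $\kappa_e=\kappa(K_u,K_{\sigma(e)})$. For all other owned edges put $\kappa_e=0$. Choose the $u_\beta$ so as to minimize $\sum_e\omega(e)\kappa_e$, where the sum is over the edges owned by $Y_0$.

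Fix $\beta$ and all the other choices. There are at least $\tau/100$ candidates for $u_\beta$. Sum, over the candidates, the terms in which the candidate would be the owner or the source. Sources in $X_0\cup S$ contribute at most $4\ell\tau$, by (8) and (9). Terms involving another $u_{\beta'}$ contribute at most $81\sum_{\beta'}\kappa(U_\beta,U_{\beta'})\le81\tau$. By minimality,

$$\sum_{e\text{ owned by }u_\beta}\omega(e)\kappa_e=O(\ell).\tag{10}$$

**The placement.** Place the vertices outside $X_0$ independently and uniformly in their types. Apply Lemma 3.2 to the families $\mathcal F_t$, $\mathcal F'_t$ and $\mathcal F_t\setminus\mathcal F'_t$. Over the whole experiment, the vertices of $Q_0$ are independent and uniform in $U$. (If the placement of $X_0$ fails to have its almost sure properties, give all remaining vertices the type $U$.) By Lemma 5.4 we may thus fix an outcome in which the exceptional family is $\mathcal E$ and both applications of Lemma 3.2 succeed.

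Lemma 3.2(b) gives (i). Each batch $\beta$ contains $u_\beta$ and a vertex of each of $N_1(u_\beta)\cap S$ and $N_2(u_\beta)\cap S$, which gives (ii). Property (iii) follows from (6) and Lemma 3.2(a).

If an owned edge $e$ is light, its owner has type $U$ and neither end is a reserve. By (6) and Lemma 3.2(a), it lies in at most $3\ell^2m/t_e^2$ open queries.

Otherwise $t_e=t_u$ for a heavy end $u$ of $e$. A query of $\mathcal F_{t_u}\setminus\mathcal F'_{t_u}$ misses $N_i(u)\cap S$ with probability at most $\exp(-\bar p(F)t_u/200)\le\exp(-\ell/200)$. By Lemma 3.2(a), all but $O(k\eta m)$ of the open queries containing $u$ therefore lie in $\mathcal F'_{t_e}$.

Write $e=yz$, where $y$ is the owner. Let $v=z$, or $v=y'$ if $z$ has been moved into $W_{y'}$. In both situations $v\ne y$. By Lemma 3.2, the number of open queries containing $e$ is at most

$$\frac{2\ell^2m}{t_e^2}\big(\kappa(K_y,K_v)+1\big).$$

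If $y$ or $v$ is not special, then $\kappa(K_y,K_v)\le\ell$ by (7). If both are special, then $y\in Y$ and $v=\sigma(e)$. Indeed, the only other possibility is that $z\in P^*$ and $v$ is a giant of $Y$. But then $y$ is a giant as well, and $z$ is a reserve of $y$, which is impossible.

Hence (iv) holds for all owned edges with $\lambda(e)=2d(e)(\ell+1+\kappa_e)/\ell^3$. By (10), the sum of these numbers over the edges owned by $y$ is $O(d_y/\ell^2)$, which gives (v). This completes the proof of Proposition 5.6 and of Theorem 2.2. □

## 7 Concluding Remarks

- The proof of the lower bound needs $n$ to be exponential in a power of $k$. Some restriction on $n$ is necessary: cliques have $\Phi=\Theta(k^2)$, but can always be learned with $O(n\log^2n)$ queries [2]. It would be interesting to decide whether Theorem 2.2 holds for all $n\ge k^2$. The characterization of the graphs that need $\Omega(n^2)$ queries, also asked for in [2], is not settled here.
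- Removing the polylogarithmic factor altogether seems hard. Already for stars and cliques, the known lower bounds rest on those for cover-free families [4, 12] and inherit their gap of $\log k$.
- The definition of $\Phi$ involves a maximum over all pairs of copies. We do not know how well $\Phi(G)$ can be approximated in polynomial time.
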